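# Identifying Conditional Effects from a Limited Set of SWIGs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The potential outcomes calculus (po-calculus) derives identifying formulas from independences that hold in hypothetical worlds, and it yields a complete algorithm for conditional path-specific effects. Its derivations may intervene on variables that the query never mentions. We ask how many of these auxiliary interventions must be imagined at once, and show that no algorithm can tell. Given a graph and a number $k$, it is undecidable whether $p(Y(a)\mid W)$ is identified by the independences of the single world intervention graphs (SWIGs) with at most $k$ auxiliary interventions. The same is true for an explicit list of SWIGs. The result holds for finite variables and positive distributions, with one treatment and one baseline covariate, on graphs where one further intervention always gives a short formula. It follows that the restricted calculus is incomplete, that no effective set of additional rules completes it, and that the state spaces needed to exhibit non-identification have no computable bound.

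## 1 Introduction

The do-calculus [12] turns separations in a causal graph into equalities between distributions, and it derives every conditional effect that the graph identifies [5, 18]. Malinsky, Shpitser and Richardson [9] recast it as the po-calculus, whose premises are read from SWIGs [16], and obtained a complete algorithm for conditional path-specific effects. They also isolated what the rules rest on. Two ingredients, consistency and causal irrelevance, come with the definition of potential outcomes. The third is a Markov property for each hypothetical world that a derivation visits.

These worlds need not be the ones the analyst asked about. A derivation of $p(Y(a)\mid W)$ may intervene on several variables outside the query, use an independence that holds under that intervention, and then remove the interventions again. We call such interventions *auxiliary*. An analyst might accept the independences asserted for each of several experiments and still doubt those asserted for all of them performed together. It is therefore natural to ask which worlds an identification result needs, and how many auxiliary interventions must be imagined at once. A graph has finitely many SWIGs, each with finitely many separations, so one would expect a graphical criterion.

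We show that there is no computable criterion. From any two-counter machine we build a graph in which $m$ simultaneous auxiliary interventions identify the query. If the machine accepts, $m-1$ suffice, by an argument that follows its computation step by step. If it rejects, $m-1$ do not suffice.

Restricted sets of intervention targets have been studied by Dawid [2], by Richardson and Robins [17] and, closest to our question, by Ghassami and Shpitser [3]. The last paper gives a complete identification theory when only some variables can be manipulated. It retains the generalized independences implied by a hidden variable model [15, 20], whereas we grant only the premises that the po-calculus uses. Kivva, Novik and Kiyavash [6] study the incompleteness of the do-calculus for a broader class of identification problems. In our instances the only input is the observed distribution, and the unrestricted calculus succeeds.

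Implication between arbitrary conditional independence statements was proved undecidable by Li [8] and by Kühne and Yashfe [7]. Their constructions use deterministic relations between variables. We need positive distributions, and statements of a special form that the SWIGs of one acyclic graph can deliver, so we give a separate reduction. It borrows three classical ideas: encoding a hard problem in a product of free structures [10], recording a computation to make it reversible [1], and separating provable instances from finitely refutable ones [4].

Section 2 reviews potential outcomes and SWIGs, and Section 3 defines identification from a limited set of worlds. Section 4 encodes computations in independence statements, and Section 5 encodes those statements in SWIGs. Section 6 combines the two.

## 2 Potential Outcomes and Graphical Models

Let $\mathcal G$ be an acyclic directed mixed graph on a set $V$ of variables with finite state spaces. A *system* for $\mathcal G$ is a joint distribution of the one-step-ahead potential outcomes $V_i(\mathrm{pa}_i)$, with parents given by the directed edges. No independence is assumed at this stage.

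A *world* is a set $B\subseteq V$. For an assignment $b$ to $B$, the variables $V(b)$ are defined by recursive substitution. As in [9], $V_i(b)$ for $V_i\in B$ is the natural value of $V_i$, not the assigned one. Every system satisfies the following [9, Propositions 1 and 2].

- *Consistency:* assigning a variable the value it would have taken changes nothing.
- *Causal irrelevance:* an assignment affects only variables that it reaches by a directed path through unassigned variables.

The SWIG $\mathcal G(b)$ splits each vertex of $B$ into a random half, which keeps the incoming directed edges and the bidirected edges, and a fixed half, which keeps the outgoing directed edges. Separation means m-separation, with fixed vertices allowed only as endpoints of paths. Following [9, Proposition 3], a system is *Markov in $B$* if, for disjoint sets $U_1,U_2,U_3$ of random vertices and any set $b'$ of fixed vertices,

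$$(U_1,b'\perp\!\!\!\perp U_2\mid U_3)_{\mathcal G(b)}\quad\Longrightarrow\quad p(U_2(b)\mid U_1(b),U_3(b))=f(U_2,U_3,b\setminus b')$$

for some function $f$.

A set $R$ of random vertices is *ancestral* if it contains the random parents of its members. Separations among its members can be checked in the subgraph on $R$ and its fixed parents. The *districts* of $R$ are its connected components under the bidirected edges within $R$.

We say that a system *factorizes in $B$* if, for every ancestral $R$, the function $(r,b)\mapsto p(R(b)=r)$ is a product of factors, each depending only on one district of $R$ and its parents in $\mathcal G(b)$. The following criterion is standard.

**Proposition 1 (factorization).** *A system that factorizes in $B$ is Markov in every subset of $B$.*

*Proof:* Treat the fixed vertices as independent uniform variables without parents, and add those outside $b'$ to the conditioning set. Richardson [14] shows that m-separation is equivalent to undirected separation in the augmented graph on the ancestors of the sets involved. In that graph each district together with its parents is complete. A product of functions on complete sets obeys every undirected separation, so the system is Markov in $B$.

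Now let $B_0\subseteq B$, and let $R$ be ancestral in $\mathcal G(b_0)$. Then $R$ is ancestral in $\mathcal G(b)$, with the same districts. Vertices of $B\setminus B_0$ outside $R$ have no children in $R$. By consistency and causal irrelevance, $p(R(b_0)=r)$ is obtained from $p(R(b)=r)$ by assigning each vertex of $(B\setminus B_0)\cap R$ its value in $r$. This substitution gives a factorization in $B_0$. □

## 3 The Potential Outcomes Calculus in a Limited Set of Worlds

For a set $\mathcal W$ of worlds, let $\mathcal M(\mathcal W)$ consist of the systems, on any finite state spaces, that have $p(V)>0$ and are Markov in every world of $\mathcal W$. A query is *identified from $\mathcal W$* if any two members of $\mathcal M(\mathcal W)$ with the same observed distribution agree on it.

Our query is $p(Y(a)\mid W)$, where $A$, $W$ and $Y$ are single variables and $W$ is not a descendant of $A$. This is the simplest conditional path-specific distribution, in which all paths receive the same treatment value. Let $\mathcal W_k$ be the set of worlds containing at most $k$ variables outside $\{A,W,Y\}$. Let $\kappa(\mathcal G)$ be the least $k$ for which the query is identified from $\mathcal W_k$, or $\infty$ if there is none.

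**Proposition 2 (soundness).** *An application of a po-calculus rule that mentions only worlds in $\mathcal W_k$ is valid throughout $\mathcal M(\mathcal W_k)$.*

*Proof:* The soundness proof in [9, Proposition 8] uses consistency, causal irrelevance, and the Markov property in subsets of the largest world that the rule mentions. The set $\mathcal W_k$ is closed under taking subsets. □

Thus $\kappa(\mathcal G)$ is a lower bound for every derivation, however it manipulates probabilities between applications of the rules.

**Proposition 3 (fixed state spaces).** *If the state spaces are specified, identification from $\mathcal W$ is decidable.*

*Proof:* A system is then a probability vector of known finite length. Positivity, the Markov conditions, equality of two observed distributions and inequality of two values of the query are all first-order conditions on real numbers. The first-order theory of the reals is decidable [19]. □

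## 4 Conditional Independence and Stack Machines

Let $C_1,C_2,C_3$ be disjoint finite alphabets with union $C$. A *view* is a triple $t=(t_1,t_2,t_3)\in C_1\times C_2\times C_3$. A *move* is an ordered pair $(s,t)$ of views that differ in exactly one coordinate $j$, and its *step* is the pair of letters $(s_j,t_j)$.

A *stack machine* consists of three such alphabets, an initial view $o$, a set of accepting views, and a set of moves. We require that $(c,d)$ and $(d,c)$ are never both steps.

A *configuration* is a triple $\omega=(\omega_1,\omega_2,\omega_3)$ of nonempty words over the three alphabets. Its view is the triple of last letters. The move $(s,t)$ joins each configuration with view $s$ to the configuration obtained by appending $t_j$ to its $j$th word. These links are undirected, so a move can also delete a letter. The *orbit* is the connected component of $o$, regarded as a triple of one-letter words.

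We will simulate deterministic two-counter machines started with both counters at zero. At each time such a machine either halts, accepting or rejecting, or uses its state and zero tests of the counters to choose a new state and change one counter by $\pm1$. It never decrements a zero counter.

No algorithm that always halts can answer "yes" on every accepting machine and "no" on every rejecting one. For Turing machines this is the usual diagonal argument, and Minsky's simulation [11] transfers it to two-counter machines.

**Proposition 4 (simulation).** *From a two-counter machine one can compute a stack machine with the following properties. If the counter machine accepts, the orbit contains a configuration with an accepting view. If it rejects, the orbit is finite and contains no such configuration.*

*Proof:* Let $C_1$ and $C_2$ be copies of $\{0,1,2,3\}$, and put $0^+=1$, $1^+=2$, $2^+=3$, $3^+=1$. Represent a counter value $n$ by the first $n+1$ letters of $0123123\cdots$. The last letter is $0$ exactly when $n=0$.

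The third word records the history. Its letters are tuples $\gamma=(\theta,c_1,c_2,\tau)$, where $\theta$ is a state, $c_j\in C_j$ and $\tau\in\mathbb Z/3$. Call the view $t=(c_1,c_2,\gamma)$ *settled*, meaning that its first two letters are those recorded in $\gamma$. The initial view is the settled view with the initial state and $c_1=c_2=\tau=0$. The accepting views are the settled views with an accepting state.

A settled view $t$ with a non-halting state determines a counter $j$, an operation and a next state $\theta'$. Its *results* are the views $t'=(c_1',c_2',\gamma)$ obtained by replacing $c_j$ with $c_j^+$ for an increment, or with any $c$ satisfying $c^+=c_j$ for a decrement. Results are never settled. For each result include two moves:

- the counter move, which is $(t,t')$ for an increment and $(t',t)$ for a decrement;
- the history move from $t'$ to the settled view whose third letter is $(\theta',c_1',c_2',\tau+1)$.

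There are no opposite steps, since $c^{++}\ne c$ and $\tau+2\neq\tau$.

Let $\omega^n$ hold the counters at time $n$ and the history through time $n$. Let $\bar\omega^n$ hold the same history and the counters at time $n+1$.

The view of $\omega^n$ is settled. A counter move leads from it only to $\bar\omega^n$, and is available exactly when the machine has not halted. A history move can only delete its last history letter, which gives $\bar\omega^{n-1}$ when $n\ge1$. The view of $\bar\omega^n$ occurs in exactly one counter move, leading to $\omega^n$, and exactly one history move, leading to $\omega^{n+1}$.

So the orbit is the path $\omega^0,\bar\omega^0,\omega^1,\bar\omega^1,\ldots$, which ends when the machine halts. □

Now regard each letter of $C$ as a random variable, and each view as a set of three variables. Let $A$ be one more variable. The stack machine defines a list $\Sigma$ of statements:

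1. the blocks $C_1,C_2,C_3$ are mutually independent;
2. $A\perp\!\!\!\perp s_j\mid t$ for each move $(s,t)$, where $j$ is the coordinate that changes;
3. $A\perp\!\!\!\perp t$ for each accepting view $t$.

**Proposition 5 (accepting orbits).** *If the orbit contains a configuration with an accepting view, every positive distribution satisfying $\Sigma$ has $A\perp\!\!\!\perp o$.*

*Proof:* Let $P$ be such a distribution. Fix $a$ and put $f_t=P(A=a\mid t)$. For a word $u=c_0c_1\cdots c_n$, let $P_u$ be the product of the transition matrices $P(c_1\mid c_0),\ldots,P(c_n\mid c_{n-1})$, with rows indexed by the conditioning variable. For $n=0$ it is the identity. For a configuration $\omega$ in the orbit with view $t$, define

$$F_\omega=(P_{\omega_1}\otimes P_{\omega_2}\otimes P_{\omega_3})f_t .$$

This is a function of the values of $o$.

Consider a move $(s,t)$, say in coordinate 1. Statement 2 gives $P(A=a\mid s,t_1)=f_t$, and statement 1 gives $P(t_1\mid s)=P(t_1\mid s_1)$. Summing over the values of $t_1$ yields

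$$f_s=(P_{s_1t_1}\otimes \mathrm{Id}\otimes \mathrm{Id})f_t .$$

Hence adjacent configurations have the same $F_\omega$. At an accepting view $f_t$ is constant by statement 3, so $F_\omega$ is constant. At the initial configuration $F_\omega=f_o$. Therefore $f_o$ is constant for every $a$. □

**Proposition 6 (finite orbits).** *If the orbit is finite and contains no configuration with an accepting view, some positive distribution on finite state spaces satisfies $\Sigma$ and violates $A\perp\!\!\!\perp o$.*

*Proof:* Let $\Omega$ be the orbit, and let $\mathcal P_j$ be the set of nonempty prefixes of its $j$th words. Introduce a sign $\sigma_u\in\{-1,1\}$ for each $u\in\mathcal P_1\cup\mathcal P_2\cup\mathcal P_3$. The variable $c$ consists of the signs $\sigma_u$ with $u$ ending in $c$, and one otherwise unused sign. Let $\mu$ be the uniform distribution of all the signs.

Put $\rho=\rho_1\rho_2\rho_3$, where

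$$\rho_j=1+\varepsilon\sum_{u,\,ud\,\in\mathcal P_j}\sigma_u\sigma_{ud}.$$

Here $d$ ranges over letters, and $\varepsilon>0$ is small enough that each $\rho_j$ is positive. Under $\rho\mu$ the blocks are independent.

Consecutive letters of these words always form a step. So each single variable is uniform under $\rho\mu$. Since there are no opposite steps, the two variables of a step $(c,d)$ have density

$$\rho_{cd}=1+\varepsilon\sum_{\substack{u\text{ ends in }c\\ ud\in\mathcal P_j}}\sigma_u\sigma_{ud}$$

with respect to $\mu$.

Write $|\omega|$ for the total length of a configuration. For each view $t$, and each move $(s,t)$ with step $(c,d)$, define

$$\xi_t=\sum_{\omega\in\Omega\text{ with view }t}\varepsilon^{-|\omega|}\sigma_{\omega_1}\sigma_{\omega_2}\sigma_{\omega_3},\qquad \zeta_{st}=\rho_{cd}\,\xi_t-\xi_t-\xi_s .$$

Under $\mu$, the function $\xi_t$ averages to zero over any one of its three variables. We claim that $\zeta_{st}$ averages to zero over any one of its four variables.

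- For either variable shared by $s$ and $t$, this holds term by term.
- For $c$, it holds because $\rho_{cd}$ averages to $1$ and $\xi_s$ averages to $0$.
- Averaging $\rho_{cd}\xi_t$ over $d$ keeps the configurations whose relevant word is $ud$ with $u$ ending in $c$, and replaces $\sigma_{ud}$ by $\varepsilon\sigma_u$. The move matches these configurations bijectively with the members of $\Omega$ that have view $s$. The average is therefore $\xi_s$, and the claim follows.

Let $\nu$ be the sum of all the $\xi_t$ and all the $\zeta_{st}$. For $U\subseteq C$, the conditional expectation $E_\mu[\nu\mid U]$ keeps exactly the summands whose variables all lie in $U$. The only views within $s\cup t$ are $s$ and $t$, and $(t,s)$ is not a move. Consequently

$$E_\mu[\nu\mid t]=\xi_t,\qquad E_\mu[\nu\mid s\cup t]=\xi_s+\xi_t+\zeta_{st}=\rho_{cd}\,\xi_t .$$

Let $A$ take the values $\pm1$, and set $P(A,C)=\tfrac12(\rho+\delta A\nu)\mu$, with $\delta>0$ small enough for positivity. The distribution of $C$ is $\rho\mu$, so statement 1 holds. For every move $(s,t)$ and every view $t$, respectively,

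$$P(A=1\mid s\cup t)=\tfrac12(1+\delta\xi_t),\qquad P(A=1\mid t)=\tfrac12(1+\delta\xi_t).$$

The first equality gives statement 2. The second gives statement 3, because $\xi_t=0$ for accepting $t$. Finally, $\xi_o$ is a nonempty sum of distinct nonconstant monomials with positive coefficients, so $A$ depends on $o$. □

## 5 Stack Machines and SWIGs

We now construct a graph in which each statement of types 2 and 3 is supplied by its own world. List these statements as $A\perp\!\!\!\perp I_i\mid T_i$ for $i=1,\ldots,m-2$. Add new variables $W$ and $Y$, and two more pairs:

$$(I_{m-1},T_{m-1})=(\{Y\},o),\qquad (I_m,T_m)=(\{W\},\emptyset).$$

Put $V_0=C\cup\{A,W,Y\}$. The graph $\mathcal G$ has the vertices $V_0$, together with $S_i,L_i,Z_i$ for $i=1,\ldots,m$. Its directed edges are

$$T_i\to S_i\to L_i\to Z_i\to A\quad(1\le i\le m),\qquad A\to Y\leftarrow W,$$

where $T_i\to S_i$ stands for an edge from each member of $T_i$. Its bidirected edges join:

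- any two vertices in the same block $C_j$;
- every vertex of $C$ to $W$, to $Y$, and to every $L_i$;
- $S_i$ to every vertex of $V_0\setminus(I_i\cup T_i)$, which includes $A$;
- $S_i$ to $L_j$ whenever $i\ne j$.

Call $S_i\to L_i\to Z_i$ the $i$th *chain*. Intervening on every $Z_i$ separates $A$ from the rest of $V_0$. If one chain is left intact, only part of that independence is visible in the SWIG. Let

$$B_i=\{A,W\}\cup\{Z_j:j\neq i\},\qquad \mathcal W_*=\{B_1,\ldots,B_m\}\subseteq\mathcal W_{m-1}.$$

Write $L=(L_1,\ldots,L_m)$ and $Z=(Z_1,\ldots,Z_m)$. Fix values $a,w,z$, and put $Y^*=Y(a,w)$ and $X=(C,W,Y^*)$. Define a distribution for $(A,X)$ by

$$q(\alpha,x)=\sum_l p(A=\alpha,X=x\mid L=l,Z=z)\,p(l). \tag{1}$$

Independences under a reweighted distribution of this kind are known as Verma constraints [15, 20]. The next proposition shows that the $m$ different worlds all constrain the same $q$.

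**Proposition 7 (reweighting).** *For every system in $\mathcal M(\mathcal W_*)$, the distribution of $X$ is the same under $q$ and $p$. Moreover, $q$ satisfies*

$$\Sigma,\qquad A\perp\!\!\!\perp Y^*\mid o,\qquad W\perp\!\!\!\perp(A,Y^*). \tag{2}$$

*Proof:* Let $\mathcal G_i$ be the SWIG for $B_i$ at the values $a,w,z_{-i}$. By causal irrelevance, its random vertices are $A_i=A(z_{-i})$, the outcome $Y^*$, and the factual versions of all other variables.

For $j\ne i$, the only edge at the random vertex $Z_j$ is $L_j\to Z_j$. So $L_j$ separates $Z_j$ from all other random vertices. The vertex $Z_i$ has one more edge, into the childless vertex $A_i$. So $L_i$ separates $Z_i$ from all other random vertices except $A_i$. It follows that

$$p(z\mid x,l)=p(z\mid l)=\prod_jp(z_j\mid l_j),$$

and hence $q(x)=p(x)$. The set $C$ is ancestral and has no edges between blocks, so the blocks are independent under $p$ and under $q$.

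Consistency and the same separations give

$$p(A=\alpha,x,l,z)=p(A_i=\alpha,x,l,z)=p(A_i=\alpha,x,l,z_i)\prod_{j\ne i}p(z_j\mid l_j).$$

Dividing by $p(z\mid l)$ and summing over $l$, we obtain for every $i$

$$q(\alpha,x)=\sum_{l_i}\frac{p(A_i=\alpha,x,l_i,z_i)}{p(z_i\mid l_i)}. \tag{3}$$

Suppose $i<m$. The set $\{A_i,Z_i,L_i,S_i\}\cup I_i\cup T_i$ is ancestral in $\mathcal G_i$. Within it, the edges at $S_i$ are $T_i\to S_i$, $S_i\to L_i$ and $S_i\leftrightarrow A_i$. The only other random neighbor of $A_i$ is its parent $Z_i$. Therefore

$$S_i\perp\!\!\!\perp I_i\mid T_i,\qquad A_i\perp\!\!\!\perp(L_i,I_i)\mid Z_i,S_i,T_i .$$

Let $u$ be a value of $I_i\cup T_i$ with positive probability, and let $t$ be its restriction to $T_i$. Marginalize (3) and expand by the chain rule. The factor for $Z_i$ cancels, leaving

$$\begin{aligned}q(\alpha,u)&=\sum_{s_i,l_i}p(u)\,p(s_i\mid t)\,p(l_i\mid s_i,u)\,p(A_i=\alpha\mid z_i,s_i,t)\\&=p(u)\sum_{s_i}p(s_i\mid t)\,p(A_i=\alpha\mid z_i,s_i,t).\end{aligned}$$

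Thus $A\perp\!\!\!\perp I_i\mid T_i$ under $q$. This proves the rest of $\Sigma$, and also $A\perp\!\!\!\perp Y^*\mid o$.

For $i=m$, the set $\{A_m,Z_m,L_m,S_m,W,Y^*\}$ is ancestral in $\mathcal G_m$, and the random vertex $W$ is isolated within it. So $W$ is independent of the other five variables. By (3), $W\perp\!\!\!\perp(A,Y^*)$ under $q$. □

The last two statements in (2) do not combine directly. One deconfounds $A$ by conditioning on $o$. The other is available only with $o$ marginalized, because $o$ consists of colliders between $W$ and $Y$. The same kind of obstruction separates the marginal from the conditional effect in Figure 1(a) of [9]. We now show that it prevents identification whenever $A$ can depend on $o$, even if all the worlds in $\mathcal W_{m-1}$ are allowed.

**Proposition 8 (counterexample).** *If a positive distribution $P(A,C)$ on finite state spaces satisfies $\Sigma$ and violates $A\perp\!\!\!\perp o$, then $p(Y(a)\mid W)$ is not identified from $\mathcal W_{m-1}$.*

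*Proof:* Choose $a$ such that $e=P(A=a\mid o)$ is not constant. Put $\varphi=E[e^2]/E[e]-e$, which is a function of $o$. Then

$$|\varphi|<1,\qquad E[\varphi\mid A=a]=0,\qquad E[\varphi]=\operatorname{Var}(e)/E[e]>0 .$$

Draw $(A,C)$ from $P$. Independently, let $W$ and all the $S_i,L_i,Z_i$ be independent fair bits. The one-step-ahead potential outcomes of all these variables ignore their arguments. Let $N$ be an independent uniform variable on $[0,1]$, and define

$$g=\varphi\cdot\big(1\{A\ne a\}+2\cdot1\{A=a,W=1\}\big),$$

$$Y(a,0)=1\{N\le\tfrac12+\eta g\},\qquad Y(a',w')=1\{N\le\tfrac12\}\ \text{ for }(a',w')\neq(a,0).$$

We compare $\eta=0$ with $\eta=1/8$. Since $g=0$ when $(A,W)=(a,0)$, the observed outcome is $1\{N\le\frac12\}$ in both systems. They therefore have the same positive observed distribution. They disagree on the query, since

$$p(Y(a)=1\mid W=0)=\tfrac12+\eta E[\varphi\,1\{A\neq a\}]=\tfrac12+\eta E[\varphi].$$

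It remains to show that both systems belong to $\mathcal M(\mathcal W_{m-1})$. By Proposition 1, it suffices to prove factorization in each world $B\in\mathcal W_{m-1}$ that contains $A$ and $W$.

Write $Y$ for the outcome in such a world. We have $E[g\mid A,C]=\varphi$, and $E[g\mid A,W]=1\{A\ne a\}E[\varphi\mid A]$ does not depend on $W$. So for every assignment the distribution of $V_0$ satisfies

$$\Sigma,\qquad A\perp\!\!\!\perp Y\mid o,\qquad W\perp\!\!\!\perp(A,Y). \tag{4}$$

Let $R$ be ancestral in $\mathcal G(b)$, and put $R_0=R\cap V_0$. The chain variables contribute only constant factors, so we need only factorize the distribution of $R_0$. The only assigned values that matter are the two fixed parents of $Y$, and they affect only $Y$. In particular, there is nothing to prove if $R_0$ lies in one district of $R$.

*Case 1: $A\notin R$.* If $R_0$ meets both $C$ and $\{W,Y\}$, it is connected by its own bidirected edges. If $R_0\subseteq C$, its parts in the three blocks are independent, and each part is connected. If $R_0\subseteq\{W,Y\}$, use $W\perp\!\!\!\perp Y$.

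From now on let $A\in R$. Call a chain *intact* if none of its three vertices is in $B$. Every intact chain lies in $R$. There are $m$ disjoint chains and at most $m-1$ auxiliary interventions, so some chain is intact.

*Case 2: two chains $i\neq j$ are intact.* The paths $A\leftrightarrow S_i\leftrightarrow L_j\leftrightarrow c$ put every $c\in R\cap C$ in the district of $A$. Each of $W$ and $Y$ has a bidirected edge to at least one of $S_i,S_j$, both of which lie in that district. So $R_0$ lies in one district.

*Case 3: exactly one chain $i$ is intact, and $i<m$.* The other chains use up all $m-1$ auxiliary interventions, so $B\cap C=\emptyset$. Hence $T_i\subseteq R$, and the members of $T_i$ are random parents of $S_i$, which is in the district of $A$.

If $R_0\setminus\{A\}\subseteq I_i\cup T_i$, then (4) gives

$$p(R_0)=p(R_0\setminus\{A\})\,p(A\mid T_i).$$

The first factor splits as in Case 1. The second depends only on the district of $A$ and its parents.

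Otherwise some $u\in R_0\setminus\{A\}$ lies outside $I_i\cup T_i$, and so $u\leftrightarrow S_i$. Every vertex of $R\cap C$ is connected to $u$: through $L_i$ if $u\in C$, and directly if $u\in\{W,Y\}$. We have $W\leftrightarrow S_i$. We also have $Y\leftrightarrow S_i$ unless $i=m-1$, in which case $Y$ has bidirected edges to $T_i=o\subseteq R$. So $R_0$ lies in one district.

*Case 4: only chain $m$ is intact.* Every vertex of $R_0\setminus\{W\}$ has a bidirected edge to $S_m$. If $R$ contains a vertex of $C$, then $W$ has a bidirected edge to that vertex, and $R_0$ lies in one district. Otherwise $R_0\subseteq\{A,W,Y\}$, and $W\perp\!\!\!\perp(A,Y)$ gives the factorization. □

## 6 Identification of Conditional Effects

We can now determine exactly when the last auxiliary intervention can be saved. The identifying expression is the napkin formula [13] with a covariate:

$$p(Y(a)=y\mid W=w)=\frac{\sum_l p(y,a,w\mid l,z)\,p(l)}{\sum_l p(a,w\mid l,z)\,p(l)}. \tag{5}$$

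**Theorem 1.** *Let $\mathcal G$ be the graph constructed from a stack machine. Formula (5) holds throughout $\mathcal M(\mathcal W_m)$, for every $z$. Moreover, the following are equivalent:*

1. *every positive distribution on finite state spaces that satisfies $\Sigma$ has $A\perp\!\!\!\perp o$;*
2. *formula (5) holds throughout $\mathcal M(\mathcal W_*)$;*
3. *$p(Y(a)\mid W)$ is identified from $\mathcal W_*$;*
4. *$p(Y(a)\mid W)$ is identified from $\mathcal W_{m-1}$.*

*Proof:* Suppose that $q$ and $p$ agree on $X$, and that $A,W,Y^*$ are mutually independent under $q$. Then

$$p(Y(a)=y\mid W=w)=p(Y^*=y\mid W=w)=q(y\mid w)=q(y\mid a,w).$$

Since $Y^*=Y$ on the event $\{A=a,W=w\}$, equation (1) shows that the last expression is the right side of (5).

In the SWIG for $\{A,W\}\cup Z$, each $L_j$ separates $Z_j$ from all other random vertices. The calculation leading to (3) then shows that $q$ is the distribution of $(A(z),X)$. The set $\{A(z),W,Y^*\}$ is ancestral and has no edges among its members. This proves (5) in $\mathcal M(\mathcal W_m)$.

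Assume condition 1, and take a system in $\mathcal M(\mathcal W_*)$. The margin $q(A,C)$ is positive because $p(V)$ is positive, and it satisfies $\Sigma$ by Proposition 7. So $A\perp\!\!\!\perp o$ under $q$. Together with $A\perp\!\!\!\perp Y^*\mid o$, this gives $A\perp\!\!\!\perp Y^*$. Adding $W\perp\!\!\!\perp(A,Y^*)$ gives mutual independence, and condition 2 follows.

Condition 2 implies 3. Condition 3 implies 4 because $\mathcal M(\mathcal W_{m-1})\subseteq\mathcal M(\mathcal W_*)$. Condition 4 implies 1 by Proposition 8. □

**Theorem 2.** *No algorithm decides, given $\mathcal G$ and $k$, whether $p(Y(a)\mid W)$ is identified from $\mathcal W_k$. This remains true when the query is known to be identified from $\mathcal W_{k+1}$. In particular, $\kappa(\mathcal G)$ is not computable. Identification from an explicitly given list of worlds is also undecidable.*

*Proof:* Given a two-counter machine, construct the stack machine of Proposition 4 and the graph of Section 5, and put $k=m-1$. By Theorem 1, the query is identified from $\mathcal W_{k+1}$.

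If the counter machine accepts, Proposition 5 and Theorem 1 show that the query is identified from both $\mathcal W_*$ and $\mathcal W_k$. If it rejects, Proposition 6 and Theorem 1 show that it is identified from neither. An algorithm for either problem would therefore separate accepting from rejecting machines. □

Since our query is a conditional path-specific distribution, the complete algorithm of [9] has no counterpart that takes the permitted worlds as an input. There is also no complete calculus.

**Corollary 1 (incompleteness).** *Consider any proof system whose proofs are finite and checkable by an algorithm, and which certifies identification from $\mathcal W_k$ only when it holds. There are $\mathcal G$ and $k$ for which $p(Y(a)\mid W)$ is identified from $\mathcal W_k$ but the system has no proof of this.*

*Proof:* Suppose otherwise. Search through all proofs and, in parallel, apply Proposition 3 to all finite state spaces. The first search succeeds if the query is identified, and the second finds a counterexample if it is not. This contradicts Theorem 2. □

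By Proposition 2, the corollary applies to the po-calculus confined to $\mathcal W_k$, supplemented by any effective set of sound rules. Some effect is determined by the premises of that calculus and cannot be derived in it.

**Corollary 2 (large counterexamples).** *For every computable function $f$, there are a graph on $n$ vertices and a number $k$ such that $p(Y(a)\mid W)$ is identified from $\mathcal W_k$ whenever all variables have at most $f(n)$ values, but is not identified for some larger finite state spaces.*

*Proof:* Otherwise we could decide identification by applying Proposition 3 to the finitely many choices of cardinalities bounded by $f(n)$. □

For a small example, take $C_1=\{c,d,d'\}$, $C_2=\{c_2\}$ and $C_3=\{c_3\}$. Let $o=(c,c_2,c_3)$, allow one move from $o$ to $(d,c_2,c_3)$, and choose one accepting view. Then $m=4$. If the accepting view is $(d,c_2,c_3)$, formula (5) follows from four worlds with three auxiliary interventions each. If it is $(d',c_2,c_3)$, the orbit is finite and never accepts, so four simultaneous auxiliary interventions are necessary. The two graphs differ only in one endpoint of one bidirected edge.

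## 7 Conclusion

The completeness of the po-calculus depends on its freedom to visit any hypothetical world. When that freedom is limited, the separations in different SWIGs of one graph can combine to carry out an arbitrary computation. The least number of simultaneous auxiliary interventions needed for identification is then uncomputable, and no effective calculus captures all the identification results that the permitted worlds imply.

These results concern the independences displayed by SWIGs. Under the full hidden variable model, every query we construct is identified by (5). In our construction both $k$ and the length of the list of worlds grow with the machine, and we do not know whether undecidability persists when either is held fixed.
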